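# A Short Proof of Strong Convergence of a Hybrid Algorithm for Two Generalized Equilibrium Problems and a Strict Pseudocontraction, with Mann Coefficients Not Tending to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of Kangtunyakarn's strong convergence theorem for two generalized equilibrium problems and a strictly pseudocontractive mapping in a Hilbert space. The theorem is false as printed, even on the real line, because its proof tacitly assumes $\limsup\alpha_n<1$ for the Mann coefficients $\alpha_n$. We prove it under the weaker assumption $\liminf\alpha_n<1$, and then under $\sum(1-\alpha_n)^2=\infty$. The three updates of the algorithm are treated as instances of one step, so a single lemma suffices. Resolvent theory and weak convergence are not used.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$ define a *generalized equilibrium problem*, whose solution set is

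$$\mathrm{EP}(F,A)=\{p\in C: F(p,y)+\langle Ap,y-p\rangle\ge 0,\ \forall y\in C\}. \tag{1.1}$$

We abbreviate $\mathrm{EP}(F,0)$ to $\mathrm{EP}(F)$. For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse strongly monotone* when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{1.2}$$

By the Cauchy–Schwarz inequality, such a mapping is Lipschitz continuous.

**Definition 1.1.** For $0\le\kappa<1$, a *$\kappa$-strict pseudocontraction* is a mapping $T:C\to C$ with

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C. \tag{1.3}$$

Its fixed point set is written $\mathrm{Fix}(T)$. The case $\kappa=0$ is that of nonexpansive mappings, for which Takahashi, Takeuchi, and Kubota introduced the shrinking projection method.

**Theorem 1.2** (see [1]). *Suppose that $T:C\to C$ is nonexpansive and has a fixed point, that $\alpha_n\ge0$, and that $\sup_n\alpha_n<1$. Starting from $x_1\in C_1=C$, put*

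$$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\quad C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\quad x_{n+1}=P_{C_{n+1}}x_1,$$

*where $P$ denotes metric projection. Then $x_n\to P_{\mathrm{Fix}(T)}x_1$ in norm.*

Kim, Cho, and Qin [2] studied hybrid projection algorithms for generalized equilibrium problems and strict pseudocontractions. Kangtunyakarn [3, Theorem 3.1] considered algorithm (3.1) below. He asserted that it converges to the common solution nearest to $x_1$, with no restriction on $\alpha_n$ beyond $\kappa\le\alpha_n<1$.

That assertion needs a correction, as Example 3.2 shows. The argument in [3] uses $\limsup\alpha_n<1$ when it cancels the factor $1-\alpha_n$ to obtain (3.27), (3.35), and (3.41) there. We keep the other hypotheses and the conclusion, and require only $\liminf\alpha_n<1$. Our theorem therefore contains everything that the argument in [3] establishes.

The proof in [3] relies on firm nonexpansiveness of resolvents, two rounds of estimates for each equilibrium problem, the demiclosedness principle, and a weak-to-strong convergence lemma. More economical methods are known for related algorithms. The principle of Bauschke and Combettes [4], adapted to shrinking projections by Chancelier [5], handles the projections, but leaves one to prove that weak cluster points are solutions. Alternatively, one can first obtain a norm limit, by Mosco convergence [6] or by a Cauchy estimate [7, 8]. A recent proof of this kind [8] still invokes resolvent lemmas and checks each type of constraint separately.

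We take the Cauchy estimate from this literature. The simplification is to treat $u_n$, $v_n$, and $y_n$ in (3.1) as three instances of one step, and to work directly with the inequality defining that step. This removes the resolvents, the intermediate limits $Ax_n\to Ap$ and $Bx_n\to Bp$, and the separate analysis of $T$. Nor do we need to show that the solution set is closed and convex.

The individual ingredients are classical. Lemma 2.1(a) is a bifunction form of the usual forward–backward estimate (compare [9]). Lemma 2.1(b) is Minty's argument, as used for bifunctions by Blum and Oettli [10]. The inverse strong monotonicity of $I-T$ goes back to Browder and Petryshyn [11], and Takahashi and Toyoda [12] used it to view $\mathrm{Fix}(T)$ as the solution set of a variational inequality.

## 2. Preliminaries

If $D\subset H$ is nonempty, closed, and convex, then every $x\in H$ has a unique nearest point $P_Dx$ in $D$, and

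$$\|w-P_Dx\|^2\le\|w-x\|^2-\|P_Dx-x\|^2,\quad\forall w\in D. \tag{2.1}$$

Indeed, (2.1) says that $t\mapsto\|P_Dx+t(w-P_Dx)-x\|^2$ has nonnegative derivative at $0$, where it attains its minimum over $[0,1]$.

As in [3], bifunctions are subject to the following conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given $x,u\in C$ and $r>0$, we call $u$ an *$r$-step from $x$ for $(F,A)$* if

$$F(u,w)+\Big\langle Ax+\frac{u-x}{r},\,w-u\Big\rangle\ge0,\quad\forall w\in C. \tag{2.2}$$

Under (A1)–(A4) a step exists for every $x$ and $r$ [10], so the algorithm below can be run. The convergence proof does not use this fact: as in [3], the theorem concerns sequences that satisfy the recursion.

**Lemma 2.1.** *Suppose that $F$ satisfies (A1)–(A4) and that $A$ is $\alpha$-inverse strongly monotone. Steps for $(F,A)$ have the following properties.*

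(a) *If $u$ is an $r$-step from $x$ and $p\in\mathrm{EP}(F,A)$, then*

$$\|u-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|u-x\|^2.$$

(b) *If $u_n$ is an $r_n$-step from $x_n$, both $x_n$ and $u_n$ converge in norm to $q$, and $\limsup r_n>0$, then $q\in\mathrm{EP}(F,A)$.*

*Proof.* (a) Add (2.2) with $w=p$ to the inequality in (1.1) with $y=u$. By (A2), this gives $\langle x-u,u-p\rangle\ge r\langle Ax-Ap,u-p\rangle$. Writing $u-p=(x-p)+(u-x)$, applying (1.2), and completing the square, we obtain

$$\begin{aligned}
\|x-p\|^2-\|u-p\|^2-\|u-x\|^2&=2\langle x-u,u-p\rangle\\
&\ge2r\big(\alpha\|Ax-Ap\|^2-\|Ax-Ap\|\,\|u-x\|\big)\\
&\ge-\frac r{2\alpha}\|u-x\|^2.
\end{aligned}$$

(b) Pass to a subsequence with $\inf r_n>0$. For $w\in C$, conditions (A4) and (A2), inequality (2.2), and the continuity of $A$ give

$$F(w,q)\le\liminf_{n} F(w,u_n)\le\lim_{n}\Big\langle Ax_n+\frac{u_n-x_n}{r_n},\,w-u_n\Big\rangle=\langle Aq,w-q\rangle.$$

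Take $w=ty+(1-t)q$ with $y\in C$ and $0<t<1$. By (A1) and (A4),

$$0=F(w,w)\le tF(w,y)+(1-t)F(w,q)\le t\big(F(w,y)+(1-t)\langle Aq,y-q\rangle\big).$$

Divide by $t$ and let $t\to0^+$. Then (A3) yields $F(q,y)+\langle Aq,y-q\rangle\ge0$. □

## 3. Main Result

**Theorem 3.1.** *Suppose that $F,G:C\times C\to\mathbb R$ satisfy (A1)–(A4), that $A,B:C\to H$ are inverse strongly monotone with constants $\alpha,\beta$, and that $T:C\to C$ is a $\kappa$-strict pseudocontraction. Assume that*

$$\mathfrak F=\mathrm{Fix}(T)\cap\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)\ne\emptyset.$$

*Take weights $\alpha_n,\delta_n\in[0,1]$ and step sizes $r_n\in[a,b]\subset(0,2\alpha)$, $s_n\in[c,d]\subset(0,2\beta)$. Starting from $x_1\in C_1=C$, let $u_n,v_n\in C$ and $z_n,y_n,x_{n+1}$ satisfy*

$$\begin{gathered}
F(u_n,w)+\langle Ax_n,w-u_n\rangle+\frac1{r_n}\langle w-u_n,u_n-x_n\rangle\ge0,\quad\forall w\in C,\\
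G(v_n,w)+\langle Bx_n,w-v_n\rangle+\frac1{s_n}\langle w-v_n,v_n-x_n\rangle\ge0,\quad\forall w\in C,\\
z_n=\delta_nu_n+(1-\delta_n)v_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)Tz_n,\\
C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1,
\end{gathered}\tag{3.1}$$

*where*

(i) $\delta_n\to\delta\in(0,1)$;

(ii) $\kappa\le\alpha_n<1$ *for every $n$.*

*Then the projections in (3.1) are well defined, and $\{x_n\}$ converges strongly to a point $q\in\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)$. If also*

(iii) $\liminf_{n\to\infty}\alpha_n<1$,

*then $q=P_{\mathfrak F}x_1$, the unique point of $\mathfrak F$ nearest to $x_1$.*

*Proof.* By definition, $u_n$ and $v_n$ are steps from $x_n$ for $(F,A)$ and $(G,B)$. Moreover, $y_n$ is a $(1-\alpha_n)$-step from $z_n$ for $(0,I-T)$, because

$$(I-T)z_n+\frac{y_n-z_n}{1-\alpha_n}=0.$$

Substituting $T=I-(I-T)$ on the left of (1.3) and expanding shows that $I-T$ is $\frac{1-\kappa}2$-inverse strongly monotone. Taking $y=Tp$ in (1.1) shows that $\mathrm{EP}(0,I-T)=\mathrm{Fix}(T)$. Thus Lemma 2.1 applies to all three steps.

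Let $p\in\mathfrak F$ and $\varepsilon=\min\{1-\frac b{2\alpha},1-\frac d{2\beta}\}>0$. Since $1-\alpha_n\le1-\kappa$, Lemma 2.1(a) and the convexity of $\|\cdot\|^2$ give

$$\begin{aligned}
\|y_n-p\|^2\le\|z_n-p\|^2&\le\delta_n\|u_n-p\|^2+(1-\delta_n)\|v_n-p\|^2\\
&\le\|x_n-p\|^2-\varepsilon\delta_n\|u_n-x_n\|^2-\varepsilon(1-\delta_n)\|v_n-x_n\|^2.
\end{aligned}\tag{3.2}$$

After squaring, the inequality defining $C_{n+1}$ is affine in $z$. By induction and (3.2), each $C_n$ is therefore closed and convex and contains $\mathfrak F$. So $x_n=P_{C_n}x_1$ is well defined, and (2.1) reads

$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2,\quad\forall w\in C_n. \tag{3.3}$$

The choice $w=p$ shows that the sequence $\|x_n-x_1\|^2$ is bounded. The choice $w=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $q=\lim x_n$.

Since $x_{n+1}\in C_{n+1}$, we have $\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, so $y_n\to q$. Now (3.2) and (i) force $u_n\to q$ and $v_n\to q$, and hence $z_n\to q$. Lemma 2.1(b) gives $q\in\mathrm{EP}(F,A)\cap\mathrm{EP}(G,B)$. Under (iii) it also gives $q\in\mathrm{Fix}(T)$, so $q\in\mathfrak F$.

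Finally, letting $n\to\infty$ in (3.3) yields $\|q-x_1\|^2+\|p-q\|^2\le\|p-x_1\|^2$ for every $p\in\mathfrak F$. Hence $q$ is the unique point of $\mathfrak F$ nearest to $x_1$. □

The rest of this section examines condition (iii), which is absent from [3].

**Example 3.2** (condition (iii) cannot simply be dropped). Take $H=C=\mathbb R$, and let $F,G,A,B,T$ all vanish identically. Put $\kappa=0$, $\alpha=\beta=r_n=s_n=1$, $\delta_n=\frac12$, and $x_1=1$. Then $\mathfrak F=\{0\}$, $u_n=v_n=z_n=x_n$, and $y_n=\alpha_nx_n$. For any $\alpha_n\in[0,1)$, induction gives

$$C_{n+1}=(-\infty,x_{n+1}],\qquad x_{n+1}=\frac{1+\alpha_n}{2}\,x_n>0.$$

Thus $x_n\to0$ if and only if $\sum(1-\alpha_n)=\infty$. In particular, $\alpha_n=1-2/(n+1)^2$ satisfies every hypothesis printed in [3, Theorem 3.1], yet

$$x_n=\frac{n+1}{2n}\longrightarrow\frac12\notin\mathfrak F.$$

**Proposition 3.3.** *Theorem 3.1 remains true when (iii) is replaced by the weaker condition $\sum(1-\alpha_n)^2=\infty$.*

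*Proof.* We need only show that $Tq=q$ when $\alpha_n\to1$. Fix $p\in\mathfrak F$ and put $M=\sup_n(\|x_n-p\|+\|y_n-p\|)$. Expand the squared norm of $y_n-p=(z_n-p)-(1-\alpha_n)(I-T)z_n$. The inverse strong monotonicity of $I-T$, inequality (3.2), and $x_{n+1}\in C_{n+1}$ give

$$\begin{aligned}
(1-\alpha_n)(\alpha_n-\kappa)\|z_n-Tz_n\|^2&\le\|z_n-p\|^2-\|y_n-p\|^2\\
&\le\|x_n-p\|^2-\|y_n-p\|^2\\
&\le M\|x_n-y_n\|\le2M\|x_n-x_{n+1}\|.
\end{aligned}$$

As in [4, 5], the last expression is square summable, because (3.3) with $w=x_{n+1}$ telescopes. Also,

$$(\alpha_n-\kappa)\|z_n-Tz_n\|^2\longrightarrow(1-\kappa)\|q-Tq\|^2.$$

So $Tq\ne q$ would imply $\sum(1-\alpha_n)^2<\infty$. □

Consequently, for the conclusion to hold for all admissible data, $\sum(1-\alpha_n)=\infty$ is necessary and $\sum(1-\alpha_n)^2=\infty$ is sufficient. We do not decide the cases in between.

## 4. Applications

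The two consequences drawn in [3] follow, with the same correction. In both, $T:C\to C$ is a $\kappa$-strict pseudocontraction, $\kappa\le\alpha_n<1$, and the bifunctions satisfy (A1)–(A4).

**Theorem 4.1.** *Assume that $\mathfrak F=\mathrm{Fix}(T)\cap\mathrm{EP}(F)\cap\mathrm{EP}(G)\ne\emptyset$ and $\sum(1-\alpha_n)^2=\infty$. Run (3.1) with $A=B=0$, with $r_n,s_n$ in a compact subinterval of $(0,\infty)$, and with $\delta_n\in[0,1]$ satisfying (i). Then $x_n\to P_{\mathfrak F}x_1$ in norm.*

*Proof.* The zero mapping is inverse strongly monotone with every positive constant, so Proposition 3.3 applies. □

**Theorem 4.2.** *Assume that $A$ is $\alpha$-inverse strongly monotone, $\mathfrak F=\mathrm{Fix}(T)\cap\mathrm{EP}(F,A)\ne\emptyset$, and $\sum(1-\alpha_n)^2=\infty$. Run (3.1) with $r_n\in[a,b]\subset(0,2\alpha)$, omitting $v_n$ and setting $z_n=u_n$. Then $x_n\to P_{\mathfrak F}x_1$ in norm.*

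*Proof.* Apply Proposition 3.3 with $G=F$, $B=A$, $s_n=r_n$, $v_n=u_n$, and $\delta_n=\frac12$. □
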